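# A Hurwitz Criterion for Hybrid Global Exponential Stabilization with Linear Gain and Bounded Sensitivity on Lie Groups with an Iwasawa Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the exp-synergistic approach to attitude control extends beyond $SO(3)$. Let $G=SK$ be a connected Lie group with an Iwasawa decomposition, where $S$ is triangular and $K$ is compact. The identity component of every real linear algebraic group is of this form. For the fully actuated kinematics on $G$, we consider hybrid controllers whose modes grow at most linearly with the distance to the target and have bounded sensitivity to the initial state. We prove that such a controller can achieve global exponential stability in hybrid time if and only if some $\mathrm{ad}_A$, $A\in\mathfrak s$, is Hurwitz on the derived algebra $[\mathfrak s,\mathfrak s]$. Two smooth potential functions then suffice. The criterion holds for $SE(n)$, $SL(n)$ and the affine group. It fails for the Heisenberg, Galilean, Poincaré and special affine groups. The obstruction is not topological, and no number of such modes removes it.

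*Keywords:* Hybrid feedback; Synergistic potential functions; Global exponential stability; Lie groups.

## 1 Introduction

Many problems in aerospace, navigation and computer vision are posed on a Lie group. Attitudes belong to $SO(3)$, poses to $SE(3)$, homographies to $SL(3)$, and changes of inertial frame to the Galilean group. In each case one would like the closed loop to behave as a stable linear system does. The error should decay exponentially from every initial state, the input should be proportional to the error, and nearby initial states should produce nearby trajectories.

Topology may forbid this for continuous feedback (Bhat and Bernstein, 2000; Kvalheim, 2023). Hybrid feedback removes the difficulty on $SO(3)$ by switching among synergistic potential functions (Mayhew and Teel, 2011), and two modes are enough for asymptotic stabilization on any compact connected manifold (Montgomery and Sanfelice, 2024). Berkane, Abdessameud and Tayebi (2015) introduced *exp-synergism*, in which the potentials and the squared norms of their gradients are comparable to the squared distance, and obtained global exponential stability on $SO(3)$. Hybrid designs are also available on $SE(3)$ (Wang and Tayebi, 2022).

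On a compact group, the quadratic bounds only constrain the behavior near the target. On a noncompact group they involve the large-scale geometry, about which much is known. Heintze (1974) and Azencott and Wilson (1976) classified the solvable groups of negative and nonpositive curvature. Isoperimetric inequalities prevent efficient contractions of the Heisenberg group and of Sol (Epstein et al., 1992; Gromov, 1993). Varopoulos (2000) showed that the convex hull of the nonzero roots decides whether a solvable group can be contracted with polynomial distortion, and Cornulier and Tessera (2017) decided which Lie groups have polynomially bounded Dehn functions. The obstructions in these works concern the continuous contraction of a whole ball or cycle. A switching controller performs no such contraction, so they do not by themselves limit hybrid feedback.

In this paper, we solve the hybrid problem for groups with an Iwasawa decomposition. Our contributions are the following.

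- We show that one Hurwitz condition on the Lie algebra is necessary and sufficient for hybrid global exponential stabilization with linear gain and bounded sensitivity. It also decides whether there is an exp-synergistic family with Hessians bounded below, in a metric uniformly equivalent to a left-invariant one.
- When the condition fails, we show that certain distant balls, of radius any fixed fraction of their distance to the target, cannot even be *transported* near the target with linear gain and bounded sensitivity. This is why switching does not help.
- When the condition holds, we construct two smooth potential functions that solve the problem with a bounded number of switches. No curvature assumption is needed.
- We apply the criterion to tracking and to the groups commonly used in applications.

## 2 Preliminaries and Problem Formulation

### 2.1 Notations

Let $G$ be a connected Lie group with identity $I$ and Lie algebra $\mathfrak g$. Fix a left-invariant Riemannian metric with distance $d$ and open balls $B(g,r)$, and put $|g|=d(I,g)$. A smooth Riemannian metric is *admissible* if it lies between two positive constant multiples of this one. All left-invariant metrics are admissible.

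We write $a\asymp b$ if $b/C\le a\le Cb$ for some constant $C>0$. Constants denoted by $C$ may change from line to line. A linear map is *Hurwitz* if its eigenvalues have negative real parts, which holds vacuously on the zero space. The Lie derivative is denoted by $\mathcal L$.

### 2.2 Group decomposition

The following assumption is in force throughout.

**Assumption 1 (Iwasawa decomposition).** There are a compact subgroup $K$ and a closed simply connected subgroup $S$ such that $(s,k)\mapsto sk$ is a diffeomorphism from $S\times K$ onto $G$. The group $S$ is *triangular*: the maps $\mathrm{ad}_A$, $A\in\mathfrak s$, are upper triangular in a common real basis of its Lie algebra $\mathfrak s$.

This holds for the identity component of every real linear algebraic group (Onishchik and Vinberg, 1994).

The product of a left-invariant metric on $S$ and a bi-invariant metric on $K$ is admissible. Indeed, $G$ has a left-invariant metric that is also right $K$-invariant, and both metrics are invariant under the transitive action $sk\mapsto s'skk'$. In particular, $S$ is a Lipschitz retract of $G$.

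Our criterion is

$$\text{there exists } A\in\mathfrak s \text{ such that } \mathrm{ad}_A \text{ is Hurwitz on } [\mathfrak s,\mathfrak s]. \tag{H}$$

To interpret it, take a Cartan subalgebra $\mathfrak h$ of $\mathfrak s$. It is nilpotent, and the generalized eigenspaces of its action give
$$\mathfrak s=\mathfrak h\oplus\bigoplus_{\beta}\mathfrak s_\beta ,$$
where the *roots* $\beta$ are nonzero real linear forms on $\mathfrak h$.

Let $\mathfrak e$ be the subalgebra generated by the $\mathfrak s_\beta$. It is an ideal contained in $[\mathfrak s,\mathfrak s]$, so it is nilpotent, and $\mathfrak s=\mathfrak h+\mathfrak e$. Put $E=\exp\mathfrak e$ and $H=\exp\mathfrak h$. The diagonal entries of the triangular form vanish on $[\mathfrak s,\mathfrak s]$ and restrict on $\mathfrak h$ to the roots or to zero. We use them to extend the roots to $\mathfrak s$.

Suppose that some $\mathrm{ad}_A$ is Hurwitz on $\mathfrak e$. Then we may take $A\in\mathfrak h$, and $\mathfrak e\cap\mathfrak h=0$. Hence $S=E\rtimes H$ and $[\mathfrak s,\mathfrak s]=\mathfrak e\oplus[\mathfrak h,\mathfrak h]$. Since $\mathfrak s$ acts nilpotently on $\mathfrak s/\mathfrak e$, exactly one of the following cases occurs.

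- **Type I.** Condition (H) holds. Then $S=E\rtimes H$ with $H$ abelian.
- **Type II.** Some $\mathrm{ad}_A$ is Hurwitz on $\mathfrak e$, and $S=E\rtimes H$ with $H$ nilpotent and nonabelian.
- **Type III.** No $\mathrm{ad}_A$ is Hurwitz on $\mathfrak e$.

### 2.3 Exp-synergistic potential functions on $G$

**Definition 1 (Regular exp-synergism).** Fix an admissible metric and a finite set $\mathcal Q$. Let $\mathcal U_q:G\to[0,\infty)$, $q\in\mathcal Q$, and $\mathcal U_*=\min_q\mathcal U_q$. The family is *regular exp-synergistic*, with gap $\delta>0$, if there are $\alpha,\kappa,L>0$ such that, for every $q$:

(a) $\mathcal U_q(I)=0$, $\ \mathcal U_q(g)\ge\alpha|g|^2$, and $\sqrt{\mathcal U_q}$ is $L$-Lipschitz;

(b) $\mathcal U_q$ is $\mathcal C^2$, with $\mathrm{Hess}\,\mathcal U_q\ge-L$, on an open set containing $\{\mathcal U_q\le(1+\kappa)\,\mathcal U_*+\delta\}$;

(c) $\|\nabla\mathcal U_q(g)\|^2\ge\alpha|g|^2$ on $\{\mathcal U_q\le\mathcal U_*+\delta\}$.

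Conditions (a) and (c) give the quadratic bounds of Berkane et al. (2015). Their second-order analysis also uses a bound on the derivative of the gradient, and (b) is a one-sided covariant bound of this kind. As in their construction, a potential may be singular where it is far from minimal.

The associated min-switch feedback is

$$
\begin{cases}
\dot g=-\nabla\mathcal U_q(g),\quad \dot q=0, & \mathcal U_q(g)-\mathcal U_*(g)\le\delta,\\
g^+=g,\quad q^+\in\arg\min_m\mathcal U_m(g), & \mathcal U_q(g)-\mathcal U_*(g)\ge\delta .
\end{cases}\tag{1}
$$

Solutions are parametrized by hybrid time $(t,j)$, where $j$ counts the jumps (Goebel, Sanfelice and Teel, 2012).

### 2.4 Models and problem statement

Consider the system
$$\dot g=g\,u,\qquad u\in\mathfrak g .\tag{2}$$

**Definition 2 (Regular hybrid stabilizer).** Let $u_q:G\to\mathfrak g$ be locally Lipschitz feedback laws, indexed by an arbitrary set, and let $\varphi^q_t$ be the flow of (2) under $u_q$. Together with a switching rule of any kind, they form a *regular hybrid stabilizer* if there are $C,L,\lambda>0$ such that, for all $q$, all $g,g'\in G$ and all $t\ge0$,

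$$\|u_q(g)\|\le C(1+|g|)\qquad\text{(linear gain)},\tag{3}$$

$$d(\varphi^q_tg,\varphi^q_tg')\le Ce^{Lt}d(g,g')\qquad\text{(bounded sensitivity)},\tag{4}$$

and if from every point of $G$ there is a solution with $t+j$ unbounded and

$$|g(t,j)|\le Ce^{-\lambda(t+j)}|g(0,0)| .\tag{5}$$

Estimate (5) is the usual one for exponential stability of hybrid systems (Teel, Forni and Zaccarian, 2013). Conditions (3) and (4) hold automatically for finitely many smooth modes on a compact group, or finitely many linear modes on $\mathbb R^n$. The problem is to decide which groups admit a regular hybrid stabilizer.

We also use a property that does not refer to any controller structure.

**Definition 3 (Steerability).** The group $G$ is *steerable* if for every $\varepsilon\in(0,1)$ there is $\Lambda\ge1$ with the following property. For each $x\in G$ with $|x|\ge\Lambda$, there is a map $F:B(x,|x|/\Lambda)\times[0,1]\to G$ such that $F(g,0)=g$, $\ |F(x,1)|\le\varepsilon|x|$, and
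$$d\big(F(g,t),F(g',t')\big)\le\Lambda\big(d(g,g')+|x|\,|t-t'|\big).$$

Definitions 2 and 3 are unchanged if the metric is replaced by any admissible one.

## 3 Main results

We first state the criterion and the two obstructions behind it. We then construct the potential functions. The proofs are in the Appendix.

### 3.1 Global Exponential Feedback Control on $G$

**Theorem 1.** *Under Assumption 1, the following statements are equivalent.*

1. *Condition* (H) *holds.*
2. *There is a regular exp-synergistic family on $G$ for some admissible metric.*
3. *System* (2) *has a regular hybrid stabilizer.*
4. *The group $G$ is steerable.*

*When they hold, the family can be chosen with two smooth members (one if $K$ is trivial) whose Hessians are bounded below on all of $G$. For this family,* (1) *is a regular hybrid stabilizer, all its solutions satisfy* (5), *and the number of jumps is bounded independently of the initial state.*

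**Remark 1.** The implication from 4 to 1 also limits dynamic and time-varying controllers, and plants with actuator dynamics. Suppose that, with the other states initialized in some prescribed way, the map $g(0)\mapsto g(t)$ is $Ce^{Lt}$-Lipschitz and $|g(t)|+\|\dot g(t)\|\le Ce^{-\lambda t}|g(0)|$. Then $G$ is steerable, so (H) must hold.

Necessity rests on two results. The first treats type III and gives an exponential lower bound.

**Theorem 2.** *Let $G$ be of type III. There are constants $c,\ell_0>0$ and points $x_r\in G$, $r\ge\ell_0$, with $cr\le|x_r|\le r/c$, such that the following holds. Let $\ell_0\le\ell\le r$, and let $F:B(x_r,\ell)\times[0,1]\to G$ be $\Lambda$-Lipschitz, with $F(g,0)=g$ and $|F(g,1)|<cr$ for all $g$. Then*
$$\Lambda\ge e^{c\ell}.$$

The second treats the large-scale limit of a nilpotent group. A *Carnot group* is a simply connected Lie group whose Lie algebra is graded as $V_1\oplus\dots\oplus V_m$ and generated by $V_1$. It carries the Carnot–Carathéodory distance defined by an inner product on $V_1$.

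**Theorem 3.** *Let $P$ be a nontrivial Carnot group in which no nonzero element of $V_1$ is central, and let $\Omega\subset P$ be open. If $F:\Omega\times[0,1]\to P$ is Lipschitz and $F(p,0)=p$ for all $p$, then $F(p,t)=p$ for all $p$ and $t$.*

**Remark 2.** The obstruction is not a lack of controllability or of control authority. Along a minimizing geodesic, every single state can be steered with $\|u(t)\|=|g(t)|=e^{-t}|g(0)|$. What fails is the transport of a neighborhood of that state.

**Remark 3.** The two obstructions respond differently to higher gain. If $S$ is two-step nilpotent, the dilations $\exp(y_1+y_2)\mapsto\exp(e^{-t}y_1+e^{-2t}y_2)$ form an exponentially contracting flow with quadratic gain. Thus (3) cannot be dropped from Theorem 1. In type III, suppose that $u_q(I)=0$ for all $q$ and that (4) and (5) hold. If (3) is replaced by any polynomial bound, the maps built in Appendix A have Lipschitz constants polynomial in $r$, and Theorem 2 still excludes them.

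### 3.2 Construction of Exp-Synergistic Potential Functions

Assume (H). Choose $A_0\in\mathfrak h$ such that $D=\mathrm{ad}_{A_0}|_{\mathfrak e}$ has positive eigenvalues. By the Lyapunov equation, $\mathfrak s$ has an inner product with $\mathfrak h\perp\mathfrak e$ and $\langle Dy,y\rangle>0$ for all nonzero $y\in\mathfrak e$. Write the elements of $S$ uniquely as $\exp(a)\exp(y)$, with $a\in\mathfrak h$ and $y\in\mathfrak e$.

Let $\zeta:[0,\infty)\to[0,1]$ be smooth and positive on $(0,\infty)$, with $\zeta(s)=s$ near $0$ and $\zeta=1$ on $[1,\infty)$. Define

$$h(y)=\int_0^\infty\zeta\big(\|e^{-sD}y\|^2\big)\,ds,\qquad z=a+h(y)A_0,\tag{6}$$

$$\rho=\sqrt{1+\|z\|^2}+h(y),\qquad V=\rho^2-1 .\tag{7}$$

The resulting feedback first moves along $A_0$, which contracts $y$, and then reduces $z$ while $y$ is bounded. Moving along a contracting element is a familiar device for filling loops (Gromov, 1993; Cornulier and Tessera, 2017).

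On $K$, take a Morse function $W$ whose only local minimum is $W(I)=0$ (Morse, 1960). Take a smooth vector field $Z$ that vanishes near $I$ and satisfies $\mathrm{Hess}\,W(Z,Z)<0$ at every other critical point. Let $\gamma_s$ be its flow, and put

$$W_1=W\circ\gamma_\tau,\qquad W_2=W\circ\gamma_{-\tau},\qquad \mathcal U_q(sk)=V(s)+W_q(k).\tag{8}$$

This step combines the warping of Mayhew and Teel (2011) with the use of Morse functions by Montgomery and Sanfelice (2024).

**Proposition 1.** *Under* (H), *there is an admissible metric on $S$ for which $V\asymp|g|^2$, $\ \|\nabla V\|^2\asymp|g|^2$, and $\mathrm{Hess}\,V\ge0$ outside a compact set. Give $G$ the product of this metric with a bi-invariant metric on $K$. For small $\tau>0$, and then small $\delta>0$, the family* (8) *is regular exp-synergistic with gap $\delta$, and its Hessians are bounded below on $G$.*

**Remark 4.** The choice of an admissible metric amounts to multiplying the usual gradient by a state-dependent gain matrix that is bounded and has a bounded inverse. The family (8) is central: each member is a Morse function whose only local minimum is $I$.

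## 4 Application to Tracking on Lie Groups

Condition (H) asks whether finitely many linear forms can be made negative simultaneously, so it is a linear feasibility problem. The table evaluates it for common groups, with $n\ge2$ and identity components understood.

| $G$ | Structure of $\mathfrak s$ | Type |
|---|---|---|
| $SO(n)$, $SE(n)$, extended poses $SE_2(3)$ | $[\mathfrak s,\mathfrak s]=0$ | I |
| Similarities $Sim(n)$ | scaling contracts the translations | I |
| $SL(n)$, $GL(n)$, affine group $\mathbb R^n\rtimes GL(n)$ | take $A=-\mathrm{diag}(n,\dots,1)$, or its traceless part for $SL(n)$ | I |
| Heisenberg group, Galilean group, tangent group of $SE(3)$ | two-step nilpotent | II |
| Sol, Poincaré group | two opposite roots | III |
| Special affine group $\mathbb R^n\rtimes SL(n)$ | the roots on $\mathbb R^n$ sum to zero | III |

The Heisenberg group and Sol are diffeomorphic to $\mathbb R^3$, so their failure is not topological. The criterion also does not pass to subgroups, since it holds for the affine group and fails for the special affine group.

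Let a reference trajectory satisfy $\dot g_d=g_d\,\xi_d(t)$, and put $\tilde g=g_d^{-1}g$. Then $|\tilde g|=d(g_d,g)$, and the input
$$u=\mathrm{Ad}_{\tilde g^{-1}}\xi_d+u_c\tag{9}$$
gives $\dot{\tilde g}=\tilde g\,u_c$. Applying Theorem 1 to this error system gives the following result.

**Corollary 1.** *Let $G$ satisfy Assumption 1. If $G$ is of type I, let $u_c$ be generated by* (1) *and* (8), *evaluated at $\tilde g$. Then*
$$d\big(g_d(t),g(t,j)\big)\le Ce^{-\lambda(t+j)}\,d\big(g_d(0),g(0,0)\big),$$
*with $C$ and $\lambda$ independent of the reference and of the initial state. If $G$ is of type II or III, the error system has no regular hybrid stabilizer and no regular exp-synergistic family.*

The linear gain bound concerns the feedback term $u_c$, not the feedforward term in (9).

## 5 Conclusion

For Lie groups with an Iwasawa decomposition, hybrid global exponential stabilization with linear gain and bounded sensitivity is equivalent to a Hurwitz condition on the derived algebra of the triangular factor. Two modes overcome the topology of the compact factor, whereas no number of regular modes overcomes a failure of this condition. The construction is kinematic. We have not addressed its second-order counterpart with bounded sensitivity, or groups outside Assumption 1.

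## Appendix A. Proof of Theorem 1

We use Theorems 2 and 3 and Proposition 1, which are proved independently below.

**1 implies 2 and 3.** Proposition 1 gives statement 2. The gradients of (8) are bounded by $C|g|$, which gives (3). If $\mathrm{Hess}\,\mathcal U_q\ge-L$, the differential of the flow of $-\nabla\mathcal U_q$ has norm at most $e^{Lt}$ in the chosen metric, which gives (4).

For any regular exp-synergistic family, the flows of (1) satisfy
$$\dot{\mathcal U}_q=-\|\nabla\mathcal U_q\|^2\le-\alpha|g|^2\le-\mathcal U_q/C,\tag{10}$$
and each jump lowers $\mathcal U_q$ by at least $\delta$. Maximal solutions are therefore bounded, jump finitely often, and exist for all $t\ge0$. They satisfy $|g(t,j)|\le Ce^{-\lambda t}|g(0,0)|$.

For the family (8), $W_q$ is nonincreasing along flows and drops by at least $\delta$ at each jump. Hence $j\le\max W/\delta$, and (5) follows after enlarging $C$. This also proves the last assertions of the theorem.

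**3 implies 4.** Given $\varepsilon$, choose $T$ with $Ce^{-\lambda T}\le\varepsilon$. The solution from $x$ contains a hybrid time $(t_1,j_1)$ with $T\le t_1+j_1\le T+1$, and $|g(t_1,j_1)|\le\varepsilon|x|$.

Apply the same modes, at the same times, to all initial states in $B(x,|x|)$. At each time the resulting map is a composition of at most $T+2$ flows of total duration at most $T+1$. By (4), its Lipschitz constant is bounded in terms of $T$. By (3) and Gronwall's inequality, all speeds are at most $C_T|x|$ when $|x|\ge1$. Rescaling $[0,t_1]$ to $[0,1]$ gives the map in Definition 3.

**2 implies 4.** Measure distances in the metric of the family. Follow a solution $g(t)$ of (1) from $x$ until the first time $t_1$ at which $|g(t_1)|=\varepsilon|x|$. By (10), $t_1\le T$ for some $T$ depending only on $\varepsilon$.

Suppose that $\mathcal U_q(g)\le\mathcal U_*(g)+\delta$ and $d(g,g')\le\kappa'|g|$. By condition (a),
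$$\sqrt{\mathcal U_q(g')}\le\sqrt{\mathcal U_*(g)}+\sqrt\delta+L\kappa'|g|,\qquad \sqrt{\mathcal U_*(g')}\ge\sqrt{\mathcal U_*(g)}-L\kappa'|g| .$$
Since $\mathcal U_*(g)\ge\alpha|g|^2$, we obtain $\mathcal U_q(g')\le(1+\kappa)\,\mathcal U_*(g')$ for a small fixed $\kappa'$ and all large $|g|$. Thus, for large $|x|$, condition (b) holds for the active mode throughout the tube of radius $\kappa'\varepsilon|x|$ around $g(t)$.

Apply the same switching signal to the ball $B(x,s)$, where $s=\tfrac12\kappa'\varepsilon e^{-LT}|x|$. While the image of this ball stays in the tube, the differential of the flow has norm at most $e^{Lt}$, whatever the number of switches. The image then lies within $e^{Lt}s$ of $g(t)$, so it never leaves the tube.

Minimizing geodesics between points of $B(x,s/2)$ lie in $B(x,s)$. Hence the flow is $e^{LT}$-Lipschitz on $B(x,s/2)$. Its speed is at most $C|x|$ by (a). Rescaling time proves steerability.

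**4 implies 1.** Let $G$ be steerable.

Suppose that $G$ is of type III. Take $c$ and $x_r$ from Theorem 2, where we may assume $c<1$, and fix $\varepsilon<c^2/2$. Restrict the map of Definition 3 at $x_r$ to the ball of radius $\ell=\varepsilon|x_r|/\Lambda$. It satisfies
$$|F(g,1)|\le2\varepsilon|x_r|<cr,$$
and its Lipschitz constant in $(g,t)$ is $O(r)$. Since $\ell\asymp r$ and $\ell\le r$, this contradicts Theorem 2 for large $r$.

Suppose that $G$ is of type II. The homomorphism $S=E\rtimes H\to H$ is Lipschitz, so $H$, with a left-invariant distance $d_H$, is a Lipschitz retract of $G$. By Pansu (1983), the pointed spaces $(H,d_H/r,I)$ converge in the Gromov–Hausdorff sense, as $r\to\infty$, to the Carnot group $H_\infty$ associated with the lower central series of $\mathfrak h$. This group is nonabelian.

Let $V_1'$ be a complement in $V_1$ of the central elements of $V_1$. Then $H_\infty=P\times\mathbb R^m$, where $P$ is generated by $V_1'$ and satisfies the hypothesis of Theorem 3.

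Choose $p\in P$ at distance one from the identity, and points $x_r\in H$ that converge to $p$ under the rescaling. Restrict the maps of Definition 3 at $x_r$ to $H$, and compose them with the retraction onto $H$. After rescaling, they are uniformly Lipschitz on balls of a fixed radius. By the Arzelà–Ascoli theorem, a subsequence converges.

Restrict the limit to $P$ and project it onto $P$. This gives a Lipschitz homotopy near $p$ that starts at the inclusion and moves $p$ to within $C\varepsilon$ of the identity, with $C$ independent of $\varepsilon$. For $C\varepsilon<1$, this contradicts Theorem 3. Hence $G$ is of type I. ∎

## Appendix B. Proof of Theorem 2

Since $S$ is a Lipschitz retract of $G$, it suffices to treat $G=S$ and then adjust the constants. We construct a weighted family of simplices that is almost a cycle, and a differential form that is almost closed. Their pairing is then almost constant along $F$.

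**Step 1: affine coordinates.** Call a root $\beta$ *principal* if $\mathfrak s_\beta\not\subset[\mathfrak e,\mathfrak e]$. The principal root spaces span $\mathfrak e$ modulo $[\mathfrak e,\mathfrak e]$, so they generate the nilpotent algebra $\mathfrak e$. Every weight of $\mathfrak h$ on $\mathfrak e$ is therefore a nonempty sum of principal roots. In type III, no $A$ makes all principal roots negative, so their convex hull contains $0$.

Choose a minimal set $\beta_1,\dots,\beta_k$ of principal roots whose convex hull contains $0$. Then $k\ge2$, and up to scale the only linear relation among them is
$$\sum_{i=1}^k c_i\beta_i=0,\qquad c_i>0 .\tag{11}$$

Apply Engel's theorem to the action of $\mathrm{ad}-\beta_i$ on $\mathfrak s_{\beta_i}/(\mathfrak s_{\beta_i}\cap[\mathfrak e,\mathfrak e])$. It gives a nonzero linear form $\nu_i$ on this quotient with $\nu_i([A,Y])=\beta_i(A)\nu_i(Y)$ for $A\in\mathfrak h$. Extend $\nu_i$ by zero on $\mathfrak h$ and on the other root spaces. It vanishes on $[\mathfrak e,\mathfrak e]$, and checking on the summands of $\mathfrak s$ gives
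$$\nu_i([X,Y])=\beta_i(X)\nu_i(Y)-\beta_i(Y)\nu_i(X).$$

Thus $(\beta_i,\nu_i)$ integrates to a homomorphism from $S$ to the affine group of the line. We obtain smooth functions $a_i,n_i$ on $S$, with differentials $\beta_i,\nu_i$ at $I$, such that
$$a_i(gg')=a_i(g)+a_i(g'),\qquad n_i(gg')=n_i(g)+e^{a_i(g)}n_i(g').\tag{12}$$
They satisfy $n_i=0$ on $H$, $\ a_i=0$ on $E$, and $n_i(\exp Y)=\nu_i(Y)$ for $Y\in\mathfrak e$. Moreover,
$$\sum_i c_ia_i=0,\qquad \|da_i\|\le C,\qquad \|dn_i\|\le Ce^{a_i},\qquad |n_i(g)|\le e^{C|g|}.\tag{13}$$
Choose $X_i\in\mathfrak s_{\beta_i}$ with $\nu_i(X_i)=1$.

**Step 2: distortion.** Let $\mathfrak e^1=\mathfrak e$ and $\mathfrak e^{j+1}=[\mathfrak e,\mathfrak e^j]$. We need the known estimate (Osin, 2002)
$$|\exp Y|\le C\log(2+\|Y\|),\qquad Y\in\mathfrak e .\tag{14}$$
We recall its proof. For $Y\in\mathfrak s_\beta$, choose $A\in\mathfrak h$ with $\beta(A)=1$. The identity $\exp Y=\exp(tA)\exp(e^{-t\,\mathrm{ad}_A}Y)\exp(-tA)$, with $t=C\log(2+\|Y\|)$, gives (14).

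For $Y\in\mathfrak e^j$, use descending induction on $j$. Modulo $\mathfrak e^{j+1}$, the vector $Y$ is a combination of fixed $j$-fold brackets of root vectors, with coefficients $O(\|Y\|)$. Absorb each coefficient in the first vector of its bracket. The product $g$ of the corresponding group commutators satisfies $|g|\le C\log(2+\|Y\|)$. By the Baker–Campbell–Hausdorff formula, $g^{-1}\exp Y=\exp Y'$, where $Y'\in\mathfrak e^{j+1}$ is polynomially bounded in $\|Y\|$. This proves (14).

Put $x_r=\exp(e^rX_1)$. Since $n_1(x_r)=e^r$, estimates (13) and (14) give $|x_r|\asymp r$ for $r\ge1$.

**Step 3: the weights.** Regard the $X_i$ as left-invariant differential operators on $E$. For any product $M$ of these operators,
$$X_i^mM=\sum_{j=0}^m\binom mj\big(\mathrm{ad}_{X_i}^jM\big)X_i^{m-j},$$
and $\mathrm{ad}_{X_i}^jM=0$ for large $j$ because $\mathfrak e$ is nilpotent. Hence, for large $m$, every nonzero term ends with $X_i$. Choosing $m_1,\dots,m_k\ge1$ successively, we obtain
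$$\mathcal P:=X_k^{m_k}\cdots X_1^{m_1}=\mathcal P_iX_i\qquad(i=1,\dots,k).\tag{15}$$
Here $\mathcal P_i$ is a linear combination of products of $m-1$ of the operators, where $m=\sum_i m_i$.

Write $\mathfrak e^j=\mathfrak v_j\oplus\mathfrak e^{j+1}$, and for $N\ge1$ let $\delta_N$ act on $\mathfrak v_j$ as multiplication by $N^j$. Let $\mathbb B$ be the open unit ball of $\mathfrak e$, and put $\Omega_N=\exp(\delta_N\mathbb B)$. Fix a nonzero smooth function $\psi\ge0$ with compact support in $\mathbb B$. Let $\psi_N$ be the multiple of $\exp y\mapsto\psi(\delta_N^{-1}y)$ with Haar integral one.

In exponential coordinates, $X_i$ is a finite linear combination of the fields $y\mapsto\mathrm{ad}_y^jX_i$. Since $[\mathfrak e^j,\mathfrak e^l]\subset\mathfrak e^{j+l}$, the field $NX_i$, written in the coordinate $\delta_N^{-1}y$, is polynomial with coefficients bounded uniformly in $N$. Consequently, any product of $j$ of the $X_i$, applied to $\psi_N$, has $L^1$ norm at most $C_jN^{-j}$.

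For locally Lipschitz $\Theta:\Omega_N\to\mathbb R$, define
$$\Gamma(\Theta)=N^m\int_E\Theta\;\mathcal P^*\psi_N,$$
where $\mathcal P^*$ is the formal adjoint. Since $E$ is unimodular, $X_i^*=-X_i$. The preceding estimate, (15) and one integration by parts give
$$|\Gamma(\Theta)|\le C\|\Theta\|_\infty,\qquad |\Gamma(\Theta)|\le CN\|X_i\Theta\|_\infty\quad(i=1,\dots,k).\tag{16}$$

Let $\mathbf n=(n_1,\dots,n_k)$. Fix a smooth compactly supported function $\Phi$ on $\mathbb R^k$ that equals $\prod_i s_i^{m_i}/m_i!$ on a neighborhood of $(\nu_1,\dots,\nu_k)(\mathbb B)$. This set is the image of $\Omega_N$ under $\mathbf n/N$. On $E$ we have $X_in_i=1$, and $X_in_j=0$ for $j\ne i$. Hence $\mathcal P\big(\Phi(\mathbf n/N)\big)=N^{-m}$ on $\Omega_N$, and
$$\Gamma\big(\Phi(\mathbf n/N)\big)=1 .\tag{17}$$

**Step 4: the simplices and the form.** Let $\mathfrak a$ be a complement of $\bigcap_i\ker\beta_i$ in $\mathfrak h$. The forms $\beta_1,\dots,\beta_{k-1}$ are coordinates on $\mathfrak a$, and we orient $\mathfrak a$ by them. For $R\ge1$, put
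$$N=e^R,\qquad \Delta=\{A\in\mathfrak a:\ \beta_i(A)\le2R\text{ for all }i\}.$$
By (11), $\Delta$ is a $(k-1)$-simplex of diameter $O(R)$, with faces $\Delta_i=\Delta\cap\{\beta_i=2R\}$.

By (14), there is $C_1\ge2$ such that $|w\exp A|<C_1R$ for all $w\in\Omega_N$ and $A\in\Delta$. Take $R=\ell/C_1$. Then $R\le r/2$, and $R$ is large if $\ell_0$ is large.

Fix a smooth compactly supported function $\vartheta$ on $\mathbb R^{k-1}$ with integral one, and define on $S$
$$\eta=\Phi\Big(\frac{\mathbf n-\mathbf n(x_r)}N\Big)\,\vartheta(a_1,\dots,a_{k-1})\;da_1\wedge\dots\wedge da_{k-1}.$$
On the support of $\eta$, all of $a_1,\dots,a_k$ are bounded, by the first relation in (13). Therefore
$$\|\eta\|\le C,\qquad\|d\eta\|\le C/N\qquad\text{on all of }S.\tag{18}$$

On this support we also have $n_1\ge e^r-CN\ge e^r/2$. By (13), $\eta$ vanishes on $B(I,cr)$ if $c$ is small enough.

**Step 5: Stokes' theorem.** Let $F$ be as in the theorem, and note that $\Lambda\ge1$. For $w\in\Omega_N$, put
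$$\Psi_w(A,t)=F(x_rw\exp A,\,t),\qquad \Theta_t(w)=\int_\Delta\Psi_w(\cdot,t)^*\eta .$$
For large $R$, the simplex $\Delta$ contains the support of $\vartheta$. By (12), $\Theta_0=\Phi(\mathbf n/N)$. By Step 4, $\Theta_1=0$.

Stokes' theorem for Lipschitz maps, applied on $\Delta\times[0,1]$, gives
$$\Theta_0=\pm\,\Xi_0+\sum_{i=1}^k\pm\,\Xi_i,\tag{19}$$
where the signs do not depend on $w$ and
$$\Xi_0(w)=\int_{\Delta\times[0,1]}\Psi_w^*d\eta,\qquad \Xi_i(w)=\int_{\Delta_i\times[0,1]}\Psi_w^*\eta .$$
These functions are locally Lipschitz in $w$, by Stokes' theorem along short paths in $\Omega_N$.

Below, $\pi(R)$ denotes a polynomial bound that depends only on $S$ and the fixed choices above. Since $\mathfrak h$ is nilpotent, the differential of $\exp$ on $\Delta$ has norm at most $\pi(R)$. By (18),
$$|\Xi_0|\le\pi(R)\Lambda^k/N .\tag{20}$$

For $A\in\Delta_i$, the curve $s\mapsto x_rw\exp(sX_i)\exp A$ has speed
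$$\|e^{-\mathrm{ad}_A}X_i\|\le\pi(R)\,e^{-2R}.$$
Apply Stokes' theorem to the map $(A,t,s)\mapsto\Psi_{w\exp(sX_i)}(A,t)$ on $\Delta_i\times[0,1]\times[0,s_0]$, with $s_0>0$ small. It expresses $\Xi_i(w\exp(s_0X_i))-\Xi_i(w)$ through an integral of $d\eta$ over this set and an integral of $\eta$ over $\partial(\Delta_i\times[0,1])\times[0,s_0]$. Each integrand contains the derivative with respect to $s$. Hence
$$|X_i\Xi_i|\le\pi(R)\Lambda^k/N^2 .\tag{21}$$

Now apply $\Gamma$ to (19). By (16), (17), (20) and (21),
$$1\le\pi(R)\,\Lambda^k e^{-R}.$$
For large $\ell_0$, this gives $\Lambda\ge e^{R/(2k)}=e^{\ell/(2kC_1)}$. ∎

## Appendix C. Proof of Theorem 3

The covering argument below is in the spirit of the coarea inequality of Magnani (2002). Related rigidity results for maps of Carnot groups are due to Kleiner, Müller and Xie (2020).

We may assume that $\Omega$ is bounded. Extend $F$ to $\Omega\times(-1,2)$, independently of $t$ on $t\le0$ and on $t\ge1$. Let $Q$ be the homogeneous dimension of $P$, so that a ball of radius $s$ has Haar measure proportional to $s^Q$. The product $P\times\mathbb R$ is a Carnot group of homogeneous dimension $Q+1$. Let $\mathrm{pr}$ be its projection onto $P$.

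For a closed ball $B\subset\Omega\times(-1,2)$ of radius $s$, put
$$\omega(B)=\sup_{y\in P}\ \mathrm{diam}\ \mathrm{pr}\big(B\cap F^{-1}(y)\big),\qquad \mu(B)=\omega(B)\,\mathrm{vol}\,F(B).$$
Since $F$ is Lipschitz, $\mu(B)\le Cs^{Q+1}$.

By Pansu (1989), a Lipschitz map between Carnot groups is differentiable almost everywhere. That is, for almost every $\xi$ there is a homomorphism $T:P\times\mathbb R\to P$, commuting with dilations, such that
$$d\big(F(\xi\xi'),F(\xi)T(\xi')\big)=o(|\xi'|).$$
We claim that $\mu(B)=o(s^{Q+1})$ for balls centered at such a point.

- Suppose that $T$ is not onto. The image of the closed unit ball under $T$ is a compact null set. By dilation, $\mathrm{vol}\,F(B)=o(s^Q)$, while $\omega(B)\le2s$.
- Suppose that $T$ is onto. It maps the central factor $\mathbb R$ to a central subgroup tangent to $V_1$, which is trivial by hypothesis. Thus $T=T_0\circ\mathrm{pr}$, where $T_0$ is a graded automorphism and hence bi-Lipschitz. Two points of $B$ with the same image under $F$ therefore have projections at distance $o(s)$. So $\omega(B)=o(s)$, while $\mathrm{vol}\,F(B)\le Cs^Q$.

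This proves the claim.

Fix a compact set $\Omega_0\subset\Omega$ and $\varepsilon>0$. By the Vitali covering theorem, almost all of $\Omega_0\times[0,1]$ is covered by disjoint closed balls with $\mu(B)\le\varepsilon\,\mathrm{vol}\,B$. Cover the remaining null set by balls of total volume at most $\varepsilon$. We obtain a countable cover $(B_j)$ of $\Omega_0\times[0,1]$ with
$$\sum_j\mu(B_j)\le C\varepsilon .\tag{22}$$

Suppose now that $F(p,t_0)\ne p$. By continuity, we can choose $s_0>0$, a neighborhood $O$ of $p$, and the set $\Omega_0$ so that, for all $y\in O$,
$$\overline{B(y,s_0)}\subset\Omega_0,\qquad y\notin F\big(\overline{B(y,s_0)},t_0\big).$$

Let $y\in O$ and $0<s<s_0$. The group $P$ is homeomorphic to a Euclidean space. The Brouwer degree of $F(\cdot,t)$ on $B(y,s)$ at $y$ is one for $t=0$ and zero for $t=t_0$. Hence $F$ takes the value $y$ on $\partial B(y,s)\times[0,t_0]$.

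It follows that the distances from $y$ to the points of the sets $\mathrm{pr}(B_j\cap F^{-1}(y))$ cover the interval $(0,s_0)$. Therefore
$$s_0\le\sum_j\omega(B_j)\,\mathbf 1_{F(B_j)}(y).$$
Integrating over $O$ and using (22) gives $s_0\,\mathrm{vol}\,O\le C\varepsilon$. Since $\varepsilon$ is arbitrary, this is a contradiction. ∎

## Appendix D. Proof of Proposition 1

If $\mathfrak e=0$, then $S$ is Euclidean and $V=\|a\|^2$, so only Step 4 is needed. Assume that $\mathfrak e\ne0$.

**Step 1: bounds on $V$.** Write $g^{-1}dg=da+\theta$, with $\theta$ taking values in $\mathfrak e$. The left-invariant metric on $S$ is
$$\mathsf m_0=\|da\|^2+\|\theta\|^2 .$$
It is invariant under translations of $a$, so $\mathsf m_0\asymp\|da\|^2+\|dy\|^2$ on $\{\|y\|\le2\}$.

Right multiplication by $\exp(sA_0)$ maps $(a,y)$ to $(a+sA_0,e^{-sD}y)$. It preserves $da$ and pulls $\theta$ back to $e^{-sD}\theta$. For $s\ge0$ it is therefore $1$-Lipschitz.

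The function $h$ in (6) is smooth, equals a positive definite quadratic form near $0$, and satisfies
$$dh(y)\,Dy=\zeta(\|y\|^2).\tag{23}$$
As long as $\|y\|>1$, right multiplication by $\exp(sA_0)$ lowers $h$ by exactly $s$ and leaves $z$ unchanged. Near a point with $\|y\|>2$, the function $h$ is thus a constant plus the composition of a $1$-Lipschitz map with the restriction of $h$ to $\{1<\|y\|<2\}$. It follows that $dh$, $dz$ and $d\rho$ are bounded on $S$. In particular, $\rho\le1+C|g|$.

Conversely, moving along $A_0$ for a time at most $h(y)$ reaches $\{\|y\|\le1\}$ without changing $z$. From there, the distance to $I$ is at most $C(1+\|z\|)$. Hence $|g|\le C\rho$.

In the global coordinates $(z,y)$, formula (23) shows that $I$ is the only critical point of $V$. It is a nondegenerate minimum. Together with $\rho\asymp1+|g|$, this gives $V\asymp|g|^2$.

**Step 2: a transverse metric.** Let
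$$O_1=\{\|z\|>1,\ \|y\|<2\},\qquad O_2=\{\|y\|>1\}.$$
On $O_1\cup O_2$, define a bounded smooth vector field $Y$ by
$$\dot y=-Dy,\qquad \dot z=-\big(1-\zeta(\|y\|^2)\big)\frac z{\|z\|},$$
where $\dot z=0$ on $O_2$. On $O_2$ it is the left-invariant field of $A_0$. By (23),
$$Y\rho\le-1/\sqrt2 .\tag{24}$$

On $O_1$, put $\hat z=z/\|z\|$ and $\sigma=\|z\|+h(y)$. Then $Y\hat z=0$ and $Y\sigma=-1$. The $\mathfrak e$-valued form $\varpi=dy-Dy\,d\sigma$ satisfies $\varpi(Y)=0$ and $\mathcal L_Y\varpi=-D\varpi$. On $O_2$, we have $Yz=0$, $\ \theta(Y)=0$ and $\mathcal L_Y\theta=-D\theta$. Hence the quadratic forms
$$\mathsf b_1=\|\varpi\|^2+\sigma^2\|d\hat z\|^2\ \text{ on }O_1,\qquad \mathsf b_2=\|dz\|^2+\|\theta\|^2\ \text{ on }O_2$$
satisfy $\mathsf b_i(Y,\cdot)=0$ and $\mathcal L_Y\mathsf b_i\le0$.

On $O_1$ we have $\sigma\asymp\|z\|$, so $\mathsf b_1+d\sigma^2\asymp\mathsf m_0$. On $O_2$ we have $da=dz-A_0\,dh$, so $\mathsf b_2+dh^2\asymp\mathsf m_0$. Also, $Y\sigma=-1$ on $O_1$ and $Yh=-1$ on $O_2$. Consequently, $\mathsf b_i(v,v)$ is uniformly comparable to the squared $\mathsf m_0$-distance from $v$ to the line $\mathbb RY$. Choose a constant $M$ with $\mathsf b_1\le M\mathsf b_2$ on $O_1\cap O_2$.

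Let $\chi$ be a smooth nonincreasing function of $\|y\|$, equal to $1$ for $\|y\|\le5/4$ and to $0$ for $\|y\|\ge7/4$. The form
$$\mathsf b=\chi\,\mathsf b_1+(1-\chi)M\mathsf b_2$$
is smooth on $\{\|z\|>1\}\cup\{\|y\|>7/4\}$, whose complement is compact. Since $\|y\|$ decreases along $Y$, we have $Y\chi\ge0$, and
$$\mathcal L_Y\mathsf b=(Y\chi)(\mathsf b_1-M\mathsf b_2)+\chi\,\mathcal L_Y\mathsf b_1+(1-\chi)M\,\mathcal L_Y\mathsf b_2\le0 .$$

**Step 3: convexity.** By (24) and the boundedness of $Y$ and $d\rho$, we have $d\rho^2+\mathsf b\asymp\mathsf m_0$. A partition of unity gives an admissible metric $\mathsf m$ on $S$ that equals $d\rho^2+\mathsf b$ outside a compact set.

There, $\nabla\rho=Y/(Y\rho)$ is a unit vector field. Thus $\nabla V=fY$ with $f=2\rho/(Y\rho)<0$, and $\|\nabla V\|=2\rho$. Since $\mathsf b(Y,\cdot)=0$, we have $\mathcal L_{fY}\mathsf b=f\mathcal L_Y\mathsf b$. Since $(\nabla V)\rho=2\rho$, we obtain
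$$2\,\mathrm{Hess}\,V=\mathcal L_{\nabla V}\,\mathsf m=4\,d\rho^2+f\,\mathcal L_Y\mathsf b\ge0 .$$
On the remaining compact set, the Hessian is bounded and the only critical point is the nondegenerate minimum $I$. Hence $\|\nabla V\|^2\asymp|g|^2$ on all of $S$.

**Step 4: the compact factor.** If $K$ is trivial, the single function $V$ suffices. Otherwise, let $p\ne I$ be one of the finitely many critical points of $W$. Then
$$W(\gamma_sp)=W(p)+\tfrac12s^2\,\mathrm{Hess}\,W(Z,Z)(p)+O(s^3).$$
For small $\tau>0$, it follows that $W(\gamma_{\pm2\tau}p)<W(p)$ for all such $p$.

The critical points of $W_1$ other than $I$ are the points $\gamma_{-\tau}p$, and at each of them
$$W_1-W_2=W(p)-W(\gamma_{-2\tau}p)>0 .$$
The symmetric statement holds for $W_2$. Choose $\delta>0$ smaller than all these differences.

On the compact set $\{W_q\le\min(W_1,W_2)+\delta\}$, the only critical point of $W_q$ is then the nondegenerate minimum $I$. So $\|\nabla W_q\|^2\asymp|k|^2$ on this set. On all of $K$, we have $W_q\asymp|k|^2$ and $\|\nabla W_q\|\le C|k|$, and the Hessian of $W_q$ is bounded.

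Finally, $\mathcal U_q-\mathcal U_*=W_q-\min(W_1,W_2)$. Adding the estimates for $V$ and $W_q$ gives conditions (b) and (c) of Definition 1, with the Hessian bound valid on all of $G$. It also gives $\mathcal U_q\asymp|g|^2$ and $\|\nabla\mathcal U_q\|\le C\sqrt{\mathcal U_q}$, which imply (a). ∎
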